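# On sharp conditions for regularity of the dynamic value function in incomplete markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal investment in markets with a continuous filtration and an equivalent martingale measure of finite entropy. The utility $U$ is defined on the real line, its risk aversion lies between positive constants $c_1$ and $c_2$, and its prudence is bounded and Lipschitz. In complete markets the value function $V(t,x)$ is then a regular family of semimartingales. We show that this fails in incomplete markets and find two exact thresholds. Whenever $c_2>9c_1$, there are a smooth utility, a Brownian market and an interval on which $V''(0,\cdot)$ is nowhere differentiable and $V'(\cdot,x)$ is not a semimartingale for any $x$. For each $\kappa<0$ and suitable $c_1,c_2$, the semimartingale property can also fail when $U'U'''\ge\kappa (U'')^2$. If instead $c_2\le 9c_1$ or $U'''\ge0$, we prove a Gehring-type estimate. It implies that $V$ is regular, that $V(t,\cdot)\in W^{3,p}_{loc}$ for some $p>1$, that the optimal feedback is continuously differentiable, and that the inverse of the optimal wealth flow is a semimartingale.

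## 1. Introduction

Let the discounted prices of $d$ assets form a continuous semimartingale $S$ on $(\Omega,\mathcal F,P)$ with a filtration $(F_t)_{t\le T}$, $T<\infty$. The usual conditions hold, $F_0$ is trivial, and all local martingales are continuous.

**Assumption 1.** $S$ has an equivalent local martingale measure of finite relative entropy with respect to $P$.

Then $dS=dM+d\langle M\rangle\lambda$ for a continuous local martingale $M$. Put $\Gamma=\operatorname{tr}\langle M\rangle$. For predictable $\pi,\theta$ write $(\pi,\theta)\,d\Gamma=\pi^\top d\langle M\rangle\theta$ and $|\pi|^2=(\pi,\pi)$. We have $\int_0^T|\lambda|^2d\Gamma<\infty$.

For $U\in C^3(\mathbb R)$ with $U'>0>U''$, let $R_1=-U''/U'$ be the risk aversion and $R_2=-U'''/U''$ the prudence.

**Assumption 2.** $0<c_1\le R_1\le c_2$, and $R_2$ is bounded and Lipschitz continuous.

The dynamic value function is
$$V(t,x)=\operatorname*{ess\,sup}_\pi E\Big[U\Big(x+\int_t^T\pi\,dS\Big)\Big|F_t\Big],\qquad V(x)=V(0,x),\tag{1}$$
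where the gains of $\pi$ are bounded below.

We use the following duality results [10, 16, 17], which are recalled in [14]. The function $V(x)$ is strictly concave and $C^1$, with $V'(\infty)=0$. For every $x$ there are an optimal wealth $X(x)=x+\pi(x)\cdot S$, not necessarily bounded below, and a positive martingale $Y(x)$ such that
$$Y_0(x)=V'(x),\qquad Y_T(x)=U'(X_T(x)).\tag{2}$$
The variable $Y_T(x)/V'(x)$ is the density of an equivalent local martingale measure $Q(x)$ of finite entropy. The process $X(x)$ is a $Q(x)$-martingale, and it is a supermartingale under every local martingale measure of finite entropy. Finally, the optimality principle holds:
$$V(t,X_t(x))=\mathcal M_t(x):=E[U(X_T(x))|F_t].\tag{3}$$

Mania and Tevzadze [12, 14] work with the following conditions. Primes denote derivatives in the space variable.

- a) $V(t,\cdot)$ is of class $C^2$.
- b) For every $x$, $dV(t,x)=-a(t,x)\,d\Gamma+\varphi(t,x)\,dM+dL(t,x)$, with a local martingale $L(\cdot,x)$ orthogonal to $M$.
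- c) For every $x$, $V'(\cdot,x)$ is a semimartingale and $dV'=-a'd\Gamma+\varphi'dM+dL'$.
- d) For every $(t,x)$ the value (1) is attained by some $S$-integrable strategy.
- e) The corresponding wealth $X_s(t,x)$ is continuous in $(t,x)$.

They call $V$ a *regular family of semimartingales* if a)–c) hold. From a)–e) they derive the backward stochastic PDE
$$dV=\frac{|\varphi'+\lambda V'|^2}{2V''}\,d\Gamma+\varphi\,dM+dL,\qquad V(T,x)=U(x).\tag{4}$$
In [14] they ask which conditions on the market and on $U$ guarantee a)–e). Their Theorem 3 shows that Assumption 2, their condition r1), is enough in complete markets.

We answer this question for incomplete markets in terms of bounds on $R_1$ and on $R_2/R_1$. Call a class of utilities *regular* if a)–e) hold for each of its members in every market satisfying Assumption 1. We prove:

- the class given by Assumption 2 with fixed $c_1,c_2$ is regular **if and only if $c_2\le9c_1$**;
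- the class given by Assumption 2, with arbitrary constants, and by $R_2\ge\kappa R_1$ is regular **if and only if $\kappa\ge0$**.

The negative statements are Theorems 2 and 3 in Section 5. The utilities there are $C^\infty$ and have constant risk aversion outside a compact set. For $c_2>9c_1$ the third derivative of $V$ can fail to exist at every point of an interval, so the failure is not confined to exceptional capitals. The thresholds concern classes, and we do not classify individual utilities. The market price of risk in the examples is not required to be bounded.

The positive statements are in Theorem 1 of Section 4. Under the same hypotheses, that theorem justifies the equation for the inverse flow, which Proposition 2 of [14] derives by assuming smoothness of the optimal strategy. The main step is carried out in Section 3. We show that a moment of $X'(x)$ of order strictly greater than three is bounded after integration in $x$, uniformly over all markets. Section 2 is preparatory.

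Second derivatives of the value function were obtained by Kramkov and Sîrbu [11] for utilities on the half-line. The orthogonality of the derivatives of the primal and dual optimizers, which we use throughout, goes back to that paper. The real line and the monotonicity of $X_t(\cdot)$ were treated in [13]. Analyticity for special utilities and markets is proved in [15]. In the counterexamples to twice differentiability in [11, 15], either prices jump or relative risk aversion is not bounded away from zero and infinity. The representation of $V'$ through an inverse flow is due to El Karoui and Mrad [7] and to [14].

Several ideas come from analysis. We use Burkholder's function [3] and the scheme of Gehring's lemma [9]. The martingale in the proof of Theorem 2 is Burkholder's extremal one, known in elliptic theory as a staircase laminate [8]. Its limiting exponent is that of Astala's theorem [1].

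## 2. Differentiability of the optimal wealth with respect to the initial capital

Assumptions 1 and 2 are in force in Sections 2–4. In Sections 2 and 3, constants $C,c>0$ depend only on $U$ and on explicitly fixed parameters. We write $E^z$ for expectation under $Q(z)$, and $Z^*=\sup_t|Z_t|$. For $I=[a,b]$ put
$$X(I)=X(b)-X(a),\qquad Y(I)=Y(a)-Y(b),\qquad G(I)=Y(I)/X(I).$$

**Lemma 1.** *The process $X(I)$ is strictly positive, $X(I)Y(z)$ is a martingale for every $z$, and*
$$c_1X(I)\le\log\frac{Y(a)}{Y(b)}\le c_2X(I).\tag{5}$$
*Moreover, $X_t(n)\to\pm\infty$ as $n\to\pm\infty$, uniformly in $t$, a.s.*

*Proof.* Let $D=X(I)$ and $w=\log(Y(a)/Y(b))$. Expanding the product shows that $DY(I)$ is a supermartingale. Its initial value is positive and its terminal value is nonnegative, so it is nonnegative and absorbed at zero. If it reaches zero, then $D_T=0$ by (2). Otherwise $D_T>0$ by continuity. Hence (5) holds at time $T$.

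The process $e^{-w}$ is a $Q(a)$-martingale and $e^w$ is a $Q(b)$-martingale. Also $D$ is a $Q(a)$-supermartingale and a $Q(b)$-submartingale. Jensen's inequality gives
$$0\le c_1D_t\le E^b[w_T|F_t]\le w_t\le E^a[w_T|F_t]\le c_2D_t .$$
This proves (5) and shows that the local martingale $DY(a)$ is of class (D). For $a'\le a\wedge z$ we have $0\le DY(z)\le X([a',b])Y(a')$, so $DY(z)$ is a martingale too.

Put $\gamma=c_1/(2c_2)$ and $\Phi(D,w)=w^{-\gamma}(2/c_1-D/w)$. On the cone (5), $\Phi$ is comparable to $D^{-\gamma}$, is affine in $D$, and satisfies $\Phi_w\ge0\ge\Phi_{ww}$. Under $Q(b)$ the local martingales $D$ and $e^w$ are orthogonal. The drift of $\Phi(D,w)$ is therefore $\frac12(\Phi_{ww}-\Phi_w)\,d\langle w\rangle\le0$, and
$$Q(b)\big(\inf_tD_t\le r\big)\le C\big(r/(b-a)\big)^\gamma .$$
This gives strict positivity and the limit at $-\infty$. Since $V'(\infty)=0$, we have $Y(n)^*\to0$ as $n\to\infty$, and (5) gives the other limit. ∎

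Two consequences will be used repeatedly. For all intervals $I=[a,b]$ and $J$,
$$c_1Y(b)\le G(I)\le c_2Y(a),\tag{6}$$
$$X(I)X(J)\big(G(I)-G(J)\big)=X(J)Y(I)-X(I)Y(J)\ \text{ is a martingale.}\tag{7}$$

Call $(u,v)$ an *$\ell$-pair* if $u$ and $v$ are positive orthogonal continuous local martingales with $1/\ell\le v/u\le\ell$.

**Lemma 2.** *i) There is $q=q(\ell)>2$ such that every $\ell$-pair satisfies $E[u_\tau^q|F_\sigma]\le Cu_\sigma^q$ for stopping times $\sigma\le\tau$.*

*ii) Let $(u_1,v_1)$ and $(u_2,v_2)$ be $\ell$-pairs with $u_1(0)=u_2(0)$ and $\langle u_i,v_j\rangle=0$ for all $i,j$. Put $\delta=\log(v_1/u_1)-\log(v_2/u_2)$. Then, for $1\le r<\infty$,*
$$\|(\log (u_1/u_2))^*\|_r\le C\|\delta^*\|_r .$$

*Proof.* i) For $2<q\le3$ the function $(uv)^{q/2}-(u^q+v^q)/(4\ell^2)$ is comparable to $u^q$ on the cone $1/\ell\le v/u\le\ell$. If $q$ is close to 2, both of its unmixed second derivatives are negative there. Along an $\ell$-pair it is thus a positive supermartingale.

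ii) Let $A_i=\int du_i/u_i$ and $B_i=\int dv_i/v_i$. The drift of $v_i/u_i$ is $(v_i/u_i)\,d\langle A_i\rangle$, so $\|A_i\|_{BMO}\le\ell$. The same holds for $B_i$. We use the inequalities [6, Lemmas 1.4 and 1.6]
$$\|\langle y\cdot B\rangle_T^{1/2}\|_r\le C\|y^*\|_r\|B\|_{BMO},\qquad \Big\|\int_0^T|d\langle Z,B\rangle|\Big\|_r\le C\|\langle Z\rangle_T^{1/2}\|_r\|B\|_{BMO},\tag{8}$$
valid for continuous adapted $y$ and continuous local martingales $Z$.

Put $A=A_1-A_2$, $B=B_1-B_2$ and $Z=B-A$. Then $\langle Z\rangle=\langle A\rangle+\langle B\rangle$ and
$$d\delta=dZ+\tfrac12d\langle A,A_1+A_2\rangle-\tfrac12d\langle B,B_1+B_2\rangle .$$
By Itô's formula for $\delta^2$ and the Kunita–Watanabe inequality,
$$\langle Z\rangle_T\le(\delta^*)^2+2|(\delta\cdot Z)_T|+\langle Z\rangle_T^{1/2}\big(\langle\delta\cdot(A_1+A_2)\rangle_T^{1/2}+\langle\delta\cdot(B_1+B_2)\rangle_T^{1/2}\big).$$
All moments of $\langle Z\rangle_T$ are finite. Raise this to the power $r/2$ and apply the Burkholder–Davis–Gundy (BDG) and Cauchy–Schwarz inequalities together with (8). We get $\|\langle Z\rangle_T^{1/2}\|_r\le C\|\delta^*\|_r$. Since $\log(u_1/u_2)=A-\frac12\langle A,A_1+A_2\rangle$, BDG and (8) finish the proof. ∎

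Let $z\in K$ and $I\subset K$. As long as $X(K)\le n$, the processes $X(I)/|I|$ and $Y(I)/(|I|Y(z))$ form an $\ell(n)$-pair under $Q(z)$. We call it *the pair of $I$*. Lemma 2 ii) applies to any two such pairs.

For $K=[z,z+h]$ define
$$\omega(K)=1-\frac{\min|U''|}{\max|U''|},\qquad \omega_t=E^z[\omega(K)|F_t],$$
where the extrema are taken over $[X_T(z),X_T(z+h)]$. Assumption 2 gives $1-c_2Y_T(z+h)/(c_1Y_T(z))\le\omega(K)\le CX_T(K)$. Hence
$$1-(c_2/c_1)e^{-c_1X_t(K)}\le\omega_t\le CX_t(K).\tag{9}$$
In particular, $\omega_t\le1/2$ implies $X_t(K)\le n_0$ for a constant $n_0$.

**Lemma 3.** *There is $\alpha\in(0,1)$ such that, for $I,J\subset K$,*
$$|\log G_t(I)-\log G_t(J)|\le C\omega_t^\alpha\le C'X_t(K)^\alpha\quad\text{on }\{X_t(K)\le n\}.$$

*Proof.* If $\omega_t\ge1/2$, this follows from (5) and (6). Otherwise let $\tau=\inf\{s\ge t:\omega_s\ge1/2\}\wedge T$. Then
$$|G_\tau(I)-G_\tau(J)|\le CY_\tau(z)\omega_\tau .$$
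This follows from (6) when $\omega_\tau=1/2$, and from the mean value theorem when $\tau=T$. Now use (7), Hölder's inequality and Lemma 2 i) with $\ell=\ell(n_0)$:
$$X_t(I)X_t(J)|G_t(I)-G_t(J)|\le CY_t(z)E^z[X_\tau(I)X_\tau(J)\omega_\tau|F_t]\le CY_t(z)X_t(I)X_t(J)\,\omega_t^{1-2/q}.$$
Take $\alpha=1-2/q$. ∎

**Proposition 1.** *The fields $X$, $Y$, $\mathcal M$ have versions which, together with their first space derivatives, are jointly continuous. Each $X_t(\cdot)$ is an increasing diffeomorphism of $\mathbb R$. With $\psi_t=X_t^{-1}$ and $g=-Y'/X'$, we have $c_1Y\le g\le c_2Y$, $\mathcal M'=YX'$, and*
$$V(t,x)=\mathcal M_t(\psi_t(x)),\qquad V'(t,x)=Y_t(\psi_t(x)),\qquad V''(t,x)=-g_t(\psi_t(x)).\tag{10}$$

*Proof.* Fix a compact interval $K$, a point $z\in K$, and a stopping time $\sigma$ with $X(K)\le n$ on $[0,\sigma]$. Let $\mathcal D_j$ be the partition of $K$ into $2^j$ equal intervals. Let $e_j$ be the maximum of $\sup_{t\le\sigma}|\log(X_t(I)/X_t(J))|$ over adjacent $I,J\in\mathcal D_j$. Lemmas 2 ii) and 3, the latter applied to $I\cup J$, give
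$$E^ze_j^{4/\alpha}\le C\sum_{I\in\mathcal D_j}E^z\sup_{t\le\sigma}X_t(I)^4.\tag{11}$$
By Lemma 2 i) and Doob's inequality, the right side is at most $Cn^2|K|^22^{-j}$. Thus $\sum_je_j<\infty$ a.s.

Consider the step function equal to $\log(X_t(I)/|I|)$ on each $I\in\mathcal D_j$. Its jumps are at most $e_j$, and so is its distance from the step function of level $j-1$. These functions therefore converge uniformly on $[0,\sigma]\times K$ to a continuous function. By monotonicity of $X$, the limit is $\log X'$ for a version of $X$, and
$$\operatorname{osc}_K\log X'_t\le2\sum_je_j,\qquad t\le\sigma.\tag{12}$$
By Lemma 3, the step functions $\log G_t(I)$ also converge uniformly to a continuous limit. This gives $Y'$, and (6) gives the bounds on $g$. Now let $n$ and $K$ increase. Surjectivity of $X_t$ follows from Lemma 1.

Concavity of $U$ and Lemma 1 give $Y(b)X(I)\le\mathcal M(b)-\mathcal M(a)\le Y(a)X(I)$ for $I=[a,b]$. Hence $\mathcal M'=YX'$. Formula (3) at rational capitals and monotonicity of $V(t,\cdot)$ yield (10). ∎

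Continuous local martingales and stochastic integrals with respect to them are stable under uniform convergence. Hence $X'(\xi)$ is an integral with respect to $S$, and the pairs of intervals shrinking to $\xi$ converge to *the pair of the point $\xi$*, namely $(X'(\xi),-Y'(\xi)/Y(z))$. For $z=\xi$ no stopping is needed. Put
$$\rho(\xi)=\sup_tX'_t(\xi)\ge1 .$$

**Lemma 4.** *i) If $N\ge1$, $|K|=1/N$ and $z\in K$, then*
$$Q(z)\big(\max_K\rho\ge N\big)\le CN^{-4}E^z(\rho(z)\wedge N)^4 .$$
*ii) There is $C_0$ such that $Q(z)(\rho(z)>C_0/h)\le CE^z\omega([z,z+h])^4$ for all $z$ and $h>0$.*

*Proof.* i) Let $\sigma$ be the first time at which $\max_KX'_t\ge N$ or $\operatorname{osc}_K\log X'_t\ge1$, with $\sigma=T$ if neither happens. For $t\le\sigma$ and $I\in\mathcal D_j$ we have $X_t(K)\le1$ and $X_t(I)\le e\,2^{-j}(\rho(z)\wedge N)/N$. By (11) and (12), the probability that the oscillation equals 1 at time $\sigma$ obeys the stated bound. Outside this event, $\max_K\rho\ge N$ implies $\rho(z)\ge N/e$, and Chebyshev's inequality applies.

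ii) Let $K=[z,z+h]$. By Doob's inequality, $\omega_t$ reaches $[1/2,1]$ with probability at most $16E^z\omega(K)^4$. Until then $X(K)/h\le n_0/h$. Apply Lemmas 2 ii) and 3 to the stopped pairs of $K$ and of $z$, with $r=4/\alpha$. The probability that $hX'(z)/X(K)$ exceeds $e$ before stopping is at most $CE^z\sup_t\omega_t^4\le CE^z\omega(K)^4$. Take $C_0=en_0$. ∎

## 3. Integral estimates and the third derivative of the value function

Put $m_T(\xi)=U'''(X_T(\xi))X'_T(\xi)^3$. For fixed $a$, let $\nu$ be the measure $Y_T(\xi)\,d\xi\,dP$ on $[a,\infty)\times\Omega$. By (5), its mass is at most $V'(a)/c_1$.

**Lemma 5.** *For $0\le\varepsilon\le1/2$ and $L\ge1$, with $C$ independent of $\varepsilon$ and $L$,*
$$\int(\rho\wedge L)^{3+\varepsilon}d\nu\le C\int_a^\infty E\big[|m_T|(\rho\wedge L)^\varepsilon\big]d\xi .$$

*Proof.* Let $w=|R_2(X_T)|X'_T=|(\log g_T)'|$ and $\Phi(s)=s\wedge s^4$. For $K=[z,z+h]$,
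$$\omega(K)\le1\wedge C\int_K\frac{Y_T(\xi)}{Y_T(z)}\,w(\xi)\,d\xi .$$
Split the integral according to whether $hw\le1$, and use Jensen's inequality on that part. Since $Y_T$ decreases, we get $Y_T(z)\omega(K)^4\le Ch^{-1}\int_KY_T\Phi(hw)\,d\xi$. Integrating Lemma 4 ii) over $z\ge a$, with $h=1/N$, gives
$$\nu(\rho>C_0N)\le C\int\Phi(w/N)\,d\nu .$$
Multiply by $N^{2+\varepsilon}$ and integrate over $(0,L)$. It remains to note that
$$\int_0^LN^{2+\varepsilon}\Phi(w/N)\,dN\le Cw^3(w\wedge L)^\varepsilon,\qquad w\le C\rho,\qquad Y_Tw^3\le C|m_T|.\qquad∎$$

From here to the end of Section 4 we assume
$$c_2\le9c_1\qquad\text{or}\qquad U'''\ge0.\tag{H}$$

For $I=[x-h,x]$, $J=[x,x+h]$ and $K=I\cup J$, consider the martingale
$$m^h(x)=h^{-3}X(I)X(J)\big(G(I)-G(J)\big).$$
By the mean value theorem for divided differences,
$$m^h_T(x)=\tfrac12h^{-3}X_T(I)X_T(J)X_T(K)\,U'''(\zeta)\tag{13}$$
for some $\zeta\in[X_T(x-h),X_T(x+h)]$. In particular $m^h_T\to m_T$ as $h\to0$.

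**Lemma 6.** *There are supermartingales $B(\xi)$ with $0\le B\le CY(X')^3$ and $|m_T|\le m_T+B_T$. Moreover,*
$$\int_a^\infty E|m_T|\,d\xi\le CV'(a).\tag{14}$$

*Proof.* If $U'''\ge0$, take $B=0$. If $c_2\le9c_1$, use Burkholder's function
$$F(u,v)=(u\vee v)^2\big(3(u\wedge v)-u\vee v\big),\qquad u,v>0.$$
It is $C^2$, with $F_{uu}=-6(u-v)^+$ and $F_{vv}=-6(v-u)^+$. Put $u=X'(\xi)$ and $v=-Y'(\xi)/(3c_1Y(\xi))$. Then $1/3\le v/u\le3$, so $F(u,v)$ is a nonnegative $Q(\xi)$-supermartingale. Let $B=C_1YF(u,v)$.

The function $R_1'=R_1(R_1-R_2)$ is Lipschitz and exceeds $c_1^2$ on $\{U'''<0\}$. Hence, for some $\delta>0$, $R_1$ stays a fixed distance from both $c_1$ and $9c_1$ on the $\delta$-neighbourhood of that set. When $X_T$ lies in this neighbourhood, $F(u_T,v_T)\ge c(X_T')^3$. So $B_T\ge2m_T^-$ if $C_1$ is large.

We claim that in both cases
$$m^h_T(x)^-\le Ch^{-1}\int_KB_T\,d\xi.\tag{15}$$
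Suppose $m^h_T(x)<0$, which is impossible in the first case. By (5) and (6),
$$G(I)\ge Y(x)\frac{e^{c_1X(I)}-1}{X(I)},\qquad G(J)\le Y(x)\Big(c_2\wedge\frac1{X(J)}\Big).$$
Therefore $X_T(K)\le C$. Also $U'''(\zeta)<0$ in (13), so a fixed fraction of $[X_T(x-h),X_T(x+h)]$ lies in the above neighbourhood. Consequently
$$Y_T(x)X_T(K)^3\le C\Big(\int_KB_T^{1/3}d\xi\Big)^3\le Ch^2\int_KB_T\,d\xi,$$
and (15) follows from (13).

Finally, $\int_a^bEm_T^h\,dx=\int_a^bm_0^h\,dx\to g_0(a)-g_0(b)\le c_2V'(a)$, and $EB_T(\xi)\le CV'(\xi)$. Now (15) and Fatou's lemma give (14). ∎

For almost every $\xi$ we may thus define the continuous martingale $m_t(\xi)=E[m_T(\xi)|F_t]$. We take a jointly measurable version.

**Proposition 2.** *Almost surely, for all $t$ and all $a<b$,*
$$g_t(a)-g_t(b)=\int_a^b\frac{m_t(\xi)}{X'_t(\xi)^2}\,d\xi.\tag{16}$$
*Thus $V''(t,\cdot)$ is locally absolutely continuous, and $V'''(t,X_t(\xi))X'_t(\xi)^3=m_t(\xi)$ for almost every $\xi$.*

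*Proof.* Lemma 5 with $\varepsilon=0$ and (14) give $\rho\in L^3(\nu)$ for every $a$. Hence the averages $\bar m^h(x)=(2h)^{-1}\int_KY_T(X'_T)^3d\xi$ converge in $L^1([a,b]\times\Omega)$. By Hölder's inequality,
$$Y_T(x-h)(1\wedge X_T(K))^3\le C\Big(\int_KY_T^{1/3}X'_T\,d\xi\Big)^3\le Ch^3\bar m^h(x).\tag{17}$$

Let $h<1/2$ and $\tau=\inf\{t:X_t(K)\ge1\}\wedge T$. We show that $|m^h_\tau|\le CE[\bar m^h|F_\tau]$. If $X_\tau(K)<1$, then $\tau=T$, and (13) and (17) apply. If $X_\tau(K)=1$, then $|m^h_\tau|\le Ch^{-3}Y_\tau(x-h)$ by (6), and
$$1-e^{-c_1}\le\frac{Y_\tau(K)}{Y_\tau(x-h)}\le CE^{x-h}[1\wedge X_T(K)|F_\tau].$$
Jensen's inequality and (17) give the bound in this case as well.

So $m^h_\tau$ is uniformly integrable on $[a,b]\times\Omega$ along any sequence $h\to0$. Almost surely, $\tau=T$ for all $x\in[a,b]$ once $h$ is small. Hence $m_\tau^h\to m_T$ in $L^1$, and the maximal inequality gives $\sup_t\int_a^b|m^h_t-m_t|\,dx\to0$ in probability. To obtain (16), integrate the identity
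$$h^{-1}\big(G_t(I)-G_t(J)\big)=m_t^h\,\frac{h^2}{X_t(I)X_t(J)}$$
over $x\in[a,b]$ and let $h\to0$. ∎

**Proposition 3.** *There are $p>1$ and $C$, depending only on $U$, such that for every $a$*
$$\int_a^{a+1}E^\xi\sup_{t\le T}X'_t(\xi)^{3p}\,d\xi\le C.\tag{18}$$

*Proof.* Let $N\ge1$ and $K=[b,b+1/N]$. Let $\sigma$ be the first time at which $\max_KX'_t\ge N$, with $\sigma=\infty$ if there is none. On $\{\sigma\le T\}$ we have $X_\sigma(K)\le1$ and $0\le E[|m_T|\,|F_\sigma]\le m_\sigma+B_\sigma$. By (16), for every $z\in K$,
$$\int_K(m_\sigma+B_\sigma)\,d\xi\le N^2\int_K\frac{m_\sigma+B_\sigma}{(X'_\sigma)^2}\,d\xi\le N^2\big(g_\sigma(b)+CY_\sigma(b)X_\sigma(K)\big)\le CN^2Y_\sigma(z).$$
Take expectations, use Lemma 4 i), and average over $z\in K$. Summing over intervals $K$ which partition $[a,\infty)$ gives
$$\int_a^\infty E\big[|m_T|;\rho>N\big]d\xi\le\frac CN\int(\rho\wedge N)^4d\nu .$$
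Multiply by $\varepsilon N^{\varepsilon-1}$, where $0<\varepsilon\le1/2$, and integrate over $[1,L]$. With Lemma 5 this yields
$$\int_a^\infty E\big[|m_T|((\rho\wedge L)^\varepsilon-1)\big]d\xi\le C\varepsilon\int(\rho\wedge L)^{3+\varepsilon}d\nu\le C'\varepsilon\int_a^\infty E\big[|m_T|(\rho\wedge L)^\varepsilon\big]d\xi .$$
The last integral is finite by (14), and $C'$ does not depend on $\varepsilon$. Choose $\varepsilon$ with $C'\varepsilon\le1/2$, absorb this term, and let $L\to\infty$. By Lemma 5 and (14), $\int\rho^{3+\varepsilon}d\nu\le CV'(a)$. Since $V'\ge e^{-c_2}V'(a)$ on $[a,a+1]$, this proves (18) with $p=1+\varepsilon/3$. ∎

## 4. The inverse flow and the decomposition of the marginal value process

Choose a sequence $M^\perp$ of mutually orthogonal continuous martingales, orthogonal to $M$, such that $Y(\xi)$ and $\mathcal M(\xi)$ are integrals with respect to $\mathbf M=(M,M^\perp)$ for rational $\xi$. By uniform convergence, the same holds for all $\xi$ and for $Y'(\xi)$ and $\mathcal M'(\xi)$. Enlarge $\Gamma$ so that it dominates the new brackets, and extend the notation $(f,\theta)\,d\Gamma$ to integrands of $\mathbf M$.

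We say that a field $F$ belongs to the class $\mathcal W$ if it has the following properties.

- $F$ and $F'$ are jointly continuous.
- $dF(\xi)=f(\xi)\,dZ$ and $dF'(\xi)=f'(\xi)\,dZ$, where $Z=S$ or $Z=\mathbf M$, and $f_t(\cdot)$ is $C^1$.
- $F'_t(\cdot)$ is locally absolutely continuous, with a derivative $F''_t(\xi)$ which is continuous in $t$.
- For every compact interval $K$, a.s.,
$$\int_0^T\sup_K\big(|f|^2+|f'|^2\big)\,d\Gamma+\int_K\sup_t|F''_t|^p\,d\xi<\infty.\tag{19}$$

**Proposition 4.** *The fields $X$, $Y$ and $\mathcal M$ belong to $\mathcal W$.*

*Proof.* Stop at the time $\tau$ when $\max_K(X'+1/X'+Y+1/Y)$ reaches a large level. On $F_\tau$, the measures $P$ and $Q(\xi)$, $\xi\in K$, have uniformly bounded mutual densities. By (18) and Doob's inequality, the function $\chi(\xi)=1+\|\sup_{t\le\tau}|m_t(\xi)|\|_p$ lies in $L^p(K)$.

Apply Lemma 2 ii) to the pairs of two points $\xi<\eta$ in $K$, estimating $\delta=\log(g(\xi)/g(\eta))$ by (16). This gives
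$$\Big\|\sup_{t\le\tau}|F'_t(\eta)-F'_t(\xi)|\Big\|_p\le C\int_\xi^\eta\chi$$
for $F=X$. The same bound follows for $Y'=-gX'$ and $\mathcal M'=YX'$.

By BDG, the integrand $f'(\xi)$ of $F'(\xi)$ is thus absolutely continuous in $\xi$ for the norm $\|(\int_0^\tau|\cdot|^2d\Gamma)^{1/2}\|_p$. The corresponding space is reflexive because $p>1$. Hence $f'$ is a Bochner integral of a function $f''$ with $\|f''(\xi)\|\le C\chi(\xi)$.

Choose $f''$ jointly measurable and define versions of $f'$ and $f$ by integration in $\xi$. Stochastic integration commutes with Bochner integrals. So $f$ is the integrand of $F$, and $F''=F''_0+f''\cdot Z$. The Minkowski and BDG inequalities give (19) up to $\tau$. Finally, $P(\tau=T)\to1$ as the level increases. ∎

The second derivatives just obtained exist only for almost every $\xi$. Local times allow us to prove an Itô–Ventzel formula at every $x$ nevertheless.

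**Lemma 7.** *Let $F,\Xi\in\mathcal W$ have integrands $f,\theta$. Suppose that $\Xi'>0$ and that every $\Xi_t$ maps $\mathbb R$ onto a fixed open interval containing $x$. Put $\xi_t=\Xi_t^{-1}(x)$ and $k=F'/\Xi'$. Then $F_t(\xi_t)$ is a semimartingale and*
$$dF_t(\xi_t)=F(dt,\xi_t)-k\,\Xi(dt,\xi_t)+\frac{(k\theta'-f',\theta)+\frac12k'|\theta|^2}{\Xi'}\,d\Gamma.\tag{20}$$
*Here $F(dt,\xi_t)=f_t(\xi_t)\,dZ_t$, and all coefficients are evaluated at $\xi_t$. The image of the measure $|\theta_t(\xi_t)|^2d\Gamma_t$ under $t\mapsto\xi_t$ is a.s. absolutely continuous.*

*Proof.* By localization we may suppose that $\Xi_t^{-1}(y)\in(a,b)$ for all $t$ and all $y$ near $x$. Let $\phi$ be a smooth probability density concentrated near $x$, and let $\Phi(y)=\int_y^\infty\phi$. Then
$$\int F_t(\Xi_t^{-1}(y))\phi(y)\,dy=F_t(a)+\int_a^bF'_t\,\Phi(\Xi_t)\,d\xi .$$
Apply Itô's formula and the stochastic Fubini theorem, and integrate the term containing $\phi'$ by parts in $\xi$. The differential of the right side becomes
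$$dF(a)+\int_a^b\Big[\Phi(\Xi)\,dF'-\phi(\Xi)F'd\Xi+\phi(\Xi)(k\theta'-f',\theta)\,d\Gamma+\tfrac12k'\phi(\Xi)\,d\langle\Xi\rangle\Big]d\xi .$$
Let the support of $\phi$ shrink to $x$. By continuity in $\xi$ and (19), all terms except the last converge to the corresponding terms of (20).

The processes $\Xi(\xi)$ are local martingales under one equivalent measure. Let $L^y_t(\xi)$ be their local times, which are continuous in $(y,t)$. The Barlow–Yor inequality [2] bounds each $L^r$ norm of $\sup_yL_T^y(\xi)$ by a multiple of that of $\langle\Xi(\xi)\rangle_T^{1/2}$. After localization by (19), it follows that $\sup_yL^y_T\in L^{p/(p-1)}(a,b)$ a.s.

Let $\chi_t(\xi)$ be continuous in $t$ with $\chi^*\in L^p(a,b)$. The occupation formula and dominated convergence give
$$\int_a^b\!\int_0^t\chi\,\phi(\Xi)\,d\langle\Xi\rangle\,d\xi\longrightarrow\int_a^b\!\int_0^t\chi\,dL^x\,d\xi.\tag{21}$$
For $\chi=\Xi'$ the left side also converges to $\int_0^t|\theta_s(\xi_s)|^2d\Gamma_s$. Thus the measure $\Xi'\,dL^x\,d\xi$ has time marginal $|\theta_s(\xi_s)|^2d\Gamma_s$. This measure is carried by the graph of $s\mapsto\xi_s$, so the marginal determines it.

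Taking $\chi=k'$ in (21) now gives the remaining term of (20). The last assertion holds because the $\xi$-marginal of the same measure is absolutely continuous. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $c_2\le9c_1$ or $U'''\ge0$. Let $p>1$ be as in (18). Then:*

*i) Almost surely, $V(t,\cdot)\in W^{3,p}_{loc}$ and $X_t(\cdot)\in W^{2,p}_{loc}$ for all $t$.*

*ii) For every $x$, the inverse flow $\psi_t(x)$ is a semimartingale. With coefficients evaluated at $\psi_t(x)$,*
$$d\psi=-\frac{\pi}{X'}\,dS+\Big(\frac{(\pi,\pi')}{(X')^2}-\frac{X''|\pi|^2}{2(X')^3}\Big)d\Gamma .$$

*iii) The feedback $H(t,x)=\pi_t(\psi_t(x))$ is $C^1$ in $x$, and $\int_0^T\sup_{|x|\le n}|H'(t,x)|^2d\Gamma_t<\infty$ a.s. for all $n$.*

*iv) Conditions a)–e) and equation (4) hold, with $a=-\frac12V''|H|^2$.*

*Proof.* Assertions i) and iii) follow from (10) and Proposition 4. Assertion ii) is Lemma 7 with $\Xi=X$ and $F(\xi)=\xi$.

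Write $dY=(\zeta-\lambda Y)\,d\mathbf M$, where $\zeta$ is the $M^\perp$-component, and $d\mathcal M=\mu\,d\mathbf M$. From $\mathcal M'=YX'$ we get $\mu'=Y\pi'+X'(\zeta-\lambda Y)$. Lemma 7 with $\Xi=X$, applied to $F=\mathcal M$ and to $F=Y$, gives
$$dV(t,x)=(\mu-Y\pi)(\psi)\,d\mathbf M+\tfrac12V''|H|^2d\Gamma,$$
$$dV'(t,x)=\big(\zeta(\psi)-\lambda V'-V''H\big)d\mathbf M+\big(V''(H,H')+\tfrac12V'''|H|^2\big)d\Gamma .$$
The second stochastic integrand is the $x$-derivative of the first. By (19) it is itself locally Lipschitz in $x$, with a constant that is square integrable for $d\Gamma$. Hence the stochastic integrals can be differentiated in $x$. In particular $\varphi'=-\lambda V'-V''H$, which proves b) and (4).

It remains to check that the second drift is the classical derivative of the first. Almost every $\xi$ is a Lebesgue point of the $C[0,T]$-valued function $\xi\mapsto g'(\xi)$. By the last assertion of Lemma 7, $\psi_t(x)$ is such a point for $d\Gamma$-almost every $t$ with $|H(t,x)|>0$. For these $t$, $V''(t,\cdot)$ is differentiable at $x$. If $|H(t,x)|=0$, then $V''|H|^2$ has derivative zero at $x$ by iii). This proves c). Condition a) is contained in Proposition 1.

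Finally, approximate $\psi_t(x)$ from above and below by countably valued $F_t$-measurable variables. By (19), the strategy $\pi_s(\psi_t(x))$, $s\ge t$, has wealth $X_s(\psi_t(x))$. By monotonicity and (10), it attains $V(t,x)$. This wealth is jointly continuous, which gives d) and e). ∎

## 5. The case when regularity fails

For $-\infty\le\kappa<0$, let $\mathcal U(c_1,c_2,\kappa)$ be the set of $C^\infty$ utilities such that $R_1$ is constant outside a compact set and
$$c_1<R_1<c_2,\qquad R_2>\kappa R_1.\tag{22}$$
All of them satisfy Assumption 2. By a *Brownian market* we mean a single asset $dS=dW+\lambda\,dt$ in the filtration of a planar Brownian motion $(W,W^\perp)$.

We first work on finite trees. At each nonterminal node the children have probabilities $p_i>0$. A node is either *untraded* or *traded*, and a traded node also has prices $q_i>0$ with $\sum q_i=1$. Decreasing functions at the leaves determine functions at all nodes by the rules
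$$f=\sum p_if_i\quad\text{(untraded)},\qquad f^{-1}(y)=\sum q_if_i^{-1}(yq_i/p_i)\quad\text{(traded)}.\tag{23}$$
Equivalently, $(x,y)$ lies on the graph at the root if there are node values $(\mathsf X,\mathsf Y)$ which start from $(x,y)$, end on the graphs at the leaves, and satisfy
$$\mathsf X_i=\mathsf X,\ \ \sum p_i\mathsf Y_i=\mathsf Y\quad\text{(untraded)},\qquad \sum q_i\mathsf X_i=\mathsf X,\ \ \mathsf Y_i=\mathsf Yq_i/p_i\quad\text{(traded)}.\tag{24}$$

A function is *attainable* if it appears at the root of a tree all of whose leaves carry $U'$. Attainable functions are smooth and satisfy $c_1\le-f'/f\le c_2$, because both rules preserve these bounds. A function on a compact interval is *available* if each left translate $f(\cdot+b)$, $b\ge0$, is the restriction of an attainable function.

**Lemma 8.** *Let $h_1,\dots,h_n$ be smooth positive functions on compact intervals which satisfy (22) when regarded as marginal utilities. Then all $h_i$ are available for some $U\in\mathcal U(c_1,c_2,\kappa)$.*

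*Proof.* Describe $U$ by $\tau(y)=-y\,\frac{d}{dy}(U')^{-1}(y)$. Then (22) reads $1/c_2<\tau<1/c_1$ and $y\tau'/\tau<1-\kappa$. Let $\tau_i$ be the corresponding function for $h_i$, defined on the range $J_i$ of $h_i$. Fix $\tau_0\in(1/c_2,1/c_1)$, a small $\eta>0$, and widely separated large numbers $z_i$. Set
$$\tau(z_iy)=\frac{\tau_i(y)-\eta\tau_0}{1-\eta},\qquad y\in J_i .$$
Extend $\tau$ smoothly, keeping the strict inequalities, so that $\tau=\tau_0$ for $y\le\max\bigcup J_i$ and for all large $y$.

Take one traded node with prices $(1-\eta,\eta/2,\eta/2)$ and probabilities $(p_1,1-p_1-s,s)$, where $p_1=(1-\eta)/z_i$. For small $s$ and $y\in J_i$, the last two arguments in (23) lie in the region where $\tau=\tau_0$. Hence $f^{-1}=h_i^{-1}+b_i(s)$ on $J_i$. The constant $b_i(s)$ is continuous in $s$ and tends to $-\infty$ as $s\to0$. So all sufficiently distant left translates of the $h_i$ are obtained. Translating $U$ to the right completes the proof. ∎

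**Lemma 9.** *Let $U\in\mathcal U(c_1,c_2,\kappa)$, and let $f_n$ be uniformly bounded and available on $[z_0-3r,z_0+3r]$. Let $f=\sum p_nf_n$, where $p_n>0$ and $\sum p_n=1$. There is a Brownian market satisfying Assumption 1 in which $V'(z-2r)=f(z)$ on this interval. If $f'$ has infinite variation on $[z_0-r,z_0+r]$, then $V'(\cdot,z-2r)$ is not a semimartingale for any $z$ with $|z-z_0|<r$.*

*Proof.* Let $T=3$ and $\lambda=0$ on $[0,2]$. Let $b_t=-2r+\int_0^t(1-s)^{-1}dW_s$, stopped on leaving $(-4r,0)$. This happens before time 1. During $[1,2]$ the increment of $W^\perp$ selects the index $n$ with probability $p_n$.

During $[2,3]$ we run a tree for $f_n(\cdot-b_1)$, with one subinterval for each level. At an untraded node, $\lambda=0$ and the increment of $W^\perp$ selects the child. At a traded node, the increment of $W$ selects it. There $\lambda$ is chosen, by martingale representation, so that $\mathcal E(-\lambda\cdot W)$ changes by the factor $q_i/p_i$ over the subinterval.

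Fix $z$ in the given interval. Put $\mathsf X_t=z+b_t$ and $\mathsf Y_t=f(z)$ for $t\le1$. Continue through the values (24), interpolating $\mathsf Y$ as a martingale and replicating $\mathsf X_i$ at traded nodes. Then $\mathsf X$ is a wealth process, $\mathsf Y_T=U'(\mathsf X_T)$, and $\mathsf Y/f(z)$ is the density process of an equivalent local martingale measure $Q$.

The process $\mathsf X$ is bounded on $[0,2]$, and it is bounded on $[2,3]$ once $n$ is known. Since $x^+U'(x)$ is bounded, $\mathsf X_T^+\in L^1(Q)$, and therefore $\mathsf X_T\in L^1(Q)$. As $|\log U'(x)|\le C(1+|x|)$, the measure $Q$ has finite entropy.

Let $x=\mathsf X_0$. The bound $\mathsf X_T^-\le C(1+\log^+\mathsf Y_T)$ and Young's inequality show that $\mathsf X_T^-\in L^1(Q(x))$. Hence $E^x\mathsf X_T=x$. Together with the $Q$-supermartingale property of $X(x)$, this gives
$$E\big[(\mathsf Y_T-Y_T(x))(\mathsf X_T-X_T(x))\big]\ge0 .$$
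Since $U'$ is strictly decreasing, $(\mathsf X,\mathsf Y)=(X(x),Y(x))$. By (10), $V'(t,z+b_t)=f(z)$ for $t\le1$, simultaneously for all $z$ by continuity.

If $|z-z_0|<r$, then $V'(t,z-2r)=f(z-2r-b_t)$ for $t\le1$. Up to a deterministic time change, the argument is a Brownian motion started at $z$ and stopped at $z\pm2r$. Suppose this process were a semimartingale. Take a smooth $\chi$ supported in $(z-2r,z+2r)$ and equal to 1 near $[z_0-r,z_0+r]$. By the strong Markov property, $\chi f$ would map an unstopped Brownian motion with any starting point to a semimartingale. By [4], such a function is locally a difference of convex functions. This contradicts the assumption on $f'$. ∎

**Theorem 2.** *Let $0<c_1<c_2$, $K=\sqrt{c_2/c_1}$ and $\beta>2/(K-1)$. There are $U\in\mathcal U(c_1,c_2,-\infty)$, a Brownian market satisfying Assumption 1, and an open interval $\Delta$ with the following property. For no $x\in\Delta$ is there a polynomial $\Pi$ such that*
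$$V'(z)-\Pi(z)=O(|z-x|^{1+\beta}),\qquad z\to x .$$
*If $c_2>9c_1$, they can be chosen so that, for every $x\in\Delta$, $V''$ is not differentiable at $x$ and $V'(\cdot,x)$ is not a semimartingale.*

*Proof.* When $q_i=p_i$, the rules (24) commute with affine changes of $x$ and of $y$. We use only such trees and work with increasing curves whose slopes lie in $(1/K,K)$. For small $\epsilon$, the map
$$(x,y)\mapsto(\epsilon x,\ 1-\epsilon\sqrt{c_1c_2}\,y)$$
turns any finite family of compact arcs of such curves into a family to which Lemma 8 applies.

*Step 1: a staircase.* Let $1<\varrho<k<K$. Define a martingale $(u,v)$ starting from $(1,1)$ as follows. From $(s,s)$ it moves to $(s,\varrho s)$ or fails at $(s,s/k)$. From $(s,\varrho s)$ it moves to $(\varrho s,\varrho s)$ or fails at $(\varrho s/k,\varrho s)$. It stops on failure. We always have $1/k\le v/u\le k$, and two consecutive steps are survived with probability
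$$\frac{k-\varrho}{\varrho(k\varrho-1)}=:\varrho^{-2-\gamma}.$$
As $\varrho\downarrow1$, $\gamma\to2/(k-1)$. Fix $k$, and an integer root $\varrho$ of 2, such that $0<\gamma<\beta$. Let $N$ be a large power of 2. We declare success and stop when $(N,N)$ is reached. This has probability $N^{-2-\gamma}$.

*Step 2: one staircase for each of many intervals.* For $0\le j<N/4$ let $I_j=[4j/N,(4j+1)/N]$. Choose smooth functions $0\le\chi_j\le1$ with disjoint supports in $(-1,1)$ and $\chi_j=1$ near $I_j$. Choose a small smooth $\chi\ge0$ which vanishes on $[-1,1]$ and is a positive constant outside $(-2,2)$.

Run independent staircases $(u^j,v^j)$ one after another, stopping at the first success or when all have failed. At every node put
$$\mathsf X(\xi)=\xi+\sum_j(u^j-1)\int_1^\xi(\chi_j-\chi),\qquad \mathsf Y(\xi)=\xi+\sum_j(v^j-1)\int_1^\xi(\chi_j-\chi).$$
These values satisfy (24) if the $v$-steps are untraded and the $u$-steps are traded. If $\chi$ is small enough, all the curves $\mathsf Y\circ\mathsf X^{-1}$ have slopes in $[1/k,k]$. They are affine near each $\mathsf X(I_j)$, and the curve at the root is the identity.

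The leaf at which staircase $j$ succeeds has probability between $\frac12N^{-2-\gamma}$ and $N^{-2-\gamma}$. At that leaf $\mathsf X(I_j)=[a_j,a_j+1]$, with $a_j\le0$ because $\mathsf X(1)=1$. Split its curve by one more untraded step as
$$\eta_j\,(x-a_j)+(1-\eta_j)h_j(x),$$
and call the first child *marked*. There is $\eta\in(0,1)$, independent of $N$, such that the slopes of $h_j$ lie in $(1/K,K)$ whenever $\eta_j\le\eta$. Choose the $\eta_j$ so that every marked leaf has probability $p_*=\frac\eta2N^{-2-\gamma}$. We take $N$ so large that
$$p_*N/8>N^{-1-\beta}.\tag{25}$$

At a marked leaf $\sum_i(u^i-1)>0$, so $\mathsf X'$ is a constant less than 1 outside $(-2,2)$. Hence there is $L\ge2$ such that $\mathsf X-a_j$ maps $[-L,L]$ into itself at every marked leaf.

*Step 3: substitution.* Let $f=\mathrm{id}+\phi$, where $\phi\ge0$ is smooth, is supported in $[0,1]$, and satisfies $|\phi'|\le\epsilon_0$. Replace the curve $x-a_j$ at each marked leaf by $f(x-a_j)$. Let $\mathrm{id}+\mathcal T\phi$ be the new curve at the root. For $\xi\notin\bigcup I_j$ the old node values remain valid, so $\mathcal T\phi(\xi)=0$.

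Fix $j$. There is a solution $(\dot X,\dot Y)$ of (24) which equals $(0,1)$ at the $j$-th marked leaf and is parallel to $(\mathsf X',\mathsf Y')|_{I_j}$ at every other leaf. To find it, solve the tree with the line $y=x+1$ at that leaf and the prescribed lines through the origin elsewhere. Then subtract a multiple of $(\mathsf X',\mathsf Y')|_{I_j}$. Since $\mathsf X'\dot Y-\mathsf Y'\dot X$ is a martingale, at the root $\dot Y_0-\dot X_0=p_*N$.

Let $\xi=(4j+s)/N$ with $0\le s\le1$. If $\epsilon_0$ is small, the values $(\mathsf X,\mathsf Y)(\xi)+\phi(s)(\dot X,\dot Y)$ end on the new leaf curves, because at all other leaves they stay on the affine pieces. Therefore
$$\mathcal T\phi\Big(\frac{4j+s}N+\dot X_0\,\phi(s)\Big)=p_*N\phi(s).\tag{26}$$
We also require $\epsilon_0N|\dot X_0|\le1/2$ for every $j$. Since $p_*N^2\le1/2$, differentiating (26) gives $|(\mathcal T\phi)'|\le\epsilon_0$. So $\mathcal T$ can be iterated.

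Fix such a function $\phi_0\ne0$. Apply Lemma 8 to $\mathrm{id}+\phi_0$ on $[-L,L]$ and to the unmarked leaf curves over $\mathsf X([-L,L])$. This defines $U$. Since $a_j\le0$, the choice of $L$ shows by induction that every $\mathrm{id}+\mathcal T^n\phi_0$ is available on $[-L,L]$.

*Step 4: filling an interval.* By (26), $\mathcal T^n\phi_0$ consists of bumps of height $(p_*N)^n\max\phi_0$. They occupy the cells of the grid $N^{-n}\mathbb Z$ in $[0,1]$ whose base-$N$ digits are all divisible by 4.

Let $\Phi_n$ be the average of the $4^n$ left translates of this function by $\sum_{i=1}^nd_iN^{-i}$, $d_i\in\{0,1,2,3\}$. The translated cells do not overlap, and they cover $[0,1/2]$. Thus $\mathrm{id}+\Phi_n$ is available on $[0,1/2]$. The function $\Phi_n$ is nonnegative, vanishes on the grid, and has maximum $(p_*N/4)^n\max\phi_0$ on every cell in $[0,1/2]$.

Put $f=\mathrm{id}+\sum_{i\ge1}2^{-i}\Phi_{n_i}$ and fix an integer $l\ge1+\beta$. With $h=N^{-n_i}$, choose $n_1<n_2<\cdots$ so large that the sum of the first $i-1$ terms is within $h^l$ of a polynomial of degree $l$ on any $l$ consecutive cells.

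Suppose that $f$ had a polynomial approximation of order $1+\beta$ at some $x\in(0,1/2)$. On $l$ consecutive cells containing $x$, the tail $\sum_{i'\ge i}2^{-i'}\Phi_{n_{i'}}$ would then be within $O(h^{1+\beta})$ of a polynomial of degree $l$. The tail vanishes at the $l+1$ grid points, so by interpolation it would be $O(h^{1+\beta})$. But its maximum there is at least $(p_*N/8)^{n_i}\max\phi_0$, contrary to (25).

Lemma 9 now gives the first assertion. If $K>3$, we may decrease $\beta$ so that $\beta<1$. Then $f'$ is nowhere differentiable on $(0,1/2)$, and so it has infinite variation on every subinterval. The second part of Lemma 9 applies. ∎

**Theorem 3.** *For every $\kappa<0$ there are constants $0<c_1<c_2$, a utility $U\in\mathcal U(c_1,c_2,\kappa)$ and a Brownian market satisfying Assumption 1 such that $V'(\cdot,x)$ is not a semimartingale for any $x$ in some open interval.*

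*Proof.* Fix $1<r<1-\kappa$. For large $\Lambda$ put $q=\Lambda^{-(1+1/r)/2}$, so that $q\Lambda\to\infty$ and $q\Lambda^{1/r}\to0$. Below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in the function $f$.

On $[-10,10]$ let $e(x)=4-x/\Lambda$. Choose there a smooth $h>1$ with $h'<0$ such that $h^r$ is convex and equals $-\Lambda x$ for $x\le-2/\Lambda$. Then
$$hh''\ge(1-r)(h')^2>\kappa(h')^2,\qquad q\max h=o(1).$$
By Lemma 8, with $c_1,c_2$ depending on $\Lambda$, both $h$ and $e$ are available for some $U\in\mathcal U(c_1,c_2,\kappa)$.

Let $\Psi(a)=a/(1+a)$, and let $\mathcal V(f)$ be the variation of $\Psi(|f'|)$ on $[-1,1]$. The available function $f_0=qh+(1-q)e$ equals $4+o(1)$. Its slope is therefore $o(1)$ somewhere in $[-1,1]$, while at $h^{-1}(4)$ it is of order $q\Lambda$. Thus $\mathcal V(f_0)\ge1/2$.

Now let $f$ be attainable, with $3\le f\le5$ on $[-3,3]$ and $\mathcal V(f)\ge1/2$. We construct an available function with the same bounds and with variation at least $\frac32\mathcal V(f)$.

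Define $\tilde f$ by $\tilde f^{-1}=qf^{-1}+(1-q)h^{-1}$ on the range of $h$. Its domain contains $[-5,5]$. It is available, since it can be translated by translating $h$ alone. For $s\in[1/4,1/2]$ put
$$f_s(x)=q\tilde f(x)+q\tilde f(x+s)+(1-2q)e(x).$$
This function is available on $[-3,3]$ and equals $4+o(1)$ there.

Let $a=q|\tilde f'|$ and $J=\tilde f^{-1}(f([-1,1]))\subset[-2q,2q]$. At points of $J$ and $[-1,1]$ corresponding to the same $y\in[3,5]$,
$$\frac1a=\frac1{|f'|}+\frac{(1-q)ry^{r-1}}{q\Lambda}.$$
The last term and its variation are $o(1)$. Since $\Psi(a)=1/(1+1/a)$, it follows that
$$\operatorname{Var}_J\Psi(a)\ge(1-o(1))\mathcal V(f)-o(1).\tag{27}$$

For $x\in J$ we have $|f_s'(x)|=a(x)+b_+$ and $|f_s'(x-s)|=a(x)+b_-$, where $b_\pm=a(x\pm s)+(1-2q)/\Lambda$. Moreover,
$$\partial_x\Psi(a+b_\pm)=\Psi'(a+b_\pm)\,a'\pm\partial_s\Psi(a+b_\pm).$$
Average this identity over $s\in[1/4,1/2]$. The last term contributes at most 4 in absolute value. The average of $b_\pm$ is at most $4q\max h+1/\Lambda=o(1)$, and $\Psi'(a+b)\ge\Psi'(a)(1+b)^{-2}$. By Jensen's inequality, the average of $|\partial_x\Psi(a+b_\pm)|$ is thus at least $(1-o(1))|\partial_x\Psi(a)|-4$.

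The intervals $J$ and $J-s$ are disjoint, lie in $[-1,1]$, and have length $o(1)$. Integrating over $J$ and using (27), we find $s$ with
$$\mathcal V(f_s)\ge(2-o(1))\mathcal V(f)-o(1)\ge\tfrac32\mathcal V(f).$$

Fix $\Lambda$ large and iterate, each time using an attainable extension of $f_s$. We obtain available functions $f_n$ on $[-3,3]$ with $3\le f_n\le5$, $|f_n'|\le5c_2$ and $\operatorname{Var}_{[-1,1]}f_n'\to\infty$.

The seminorm $(p_n)\mapsto\operatorname{Var}_{[-1,1]}\sum p_nf_n'$ on $\ell^1$ is lower semicontinuous and unbounded on the unit ball. By the uniform boundedness principle it is infinite at some sequence. Every sequence in $\ell^1$ is a difference of strictly positive ones, so we may take $p_n>0$ and $\sum p_n=1$. Lemma 9 completes the proof. ∎

Theorems 1–3 give the two thresholds announced in the Introduction.

**Corollary.** *The class of utilities satisfying Assumption 2 with given $c_1,c_2$ is regular if and only if $c_2\le9c_1$. The class of utilities satisfying Assumption 2 with arbitrary constants and $R_2\ge\kappa R_1$ is regular if and only if $\kappa\ge0$.*
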